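\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On the Minimum Size of Turing Complete\\ Second Order Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent neural networks (RNNs) with unbounded precision are Turing complete, and a long line of work has reduced the number of neurons that this takes. For second order, or tensor, RNNs, Mali, Ororbia, Kifer and Giles give $m+n+1$ neurons for a linear-time simulation of a Turing machine with $m$ symbols and $n$ states, and $11$ neurons for a universal network with quadratic slowdown. We prove that \emph{two} saturated-linear neurons are Turing complete. The weights are real algebraic numbers, there is no external memory, and each answer is unchanged by sufficiently small perturbations of the initial state. We also prove that one neuron with these properties recognizes only decidable sets, so two is the exact minimum. The two-neuron network is very slow. We therefore give a second construction, in which \emph{four} neurons with rational weights simulate any Turing machine in linear time, whatever its numbers of states and symbols.
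\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurrent neural network (RNN) applies one small map over and over, so its computational power need not be reflected in its size. A basic way to measure this is to ask how many neurons are needed to simulate a Turing machine (TM). The answer also tells us how small a network can be while its long-term behavior remains undecidable.

Siegelmann and Sontag \cite{ss95} built a universal network from $886$ first order saturated-linear neurons, and Chung and Siegelmann \cite{chung} used $40$. Multiplicative connections allow smaller networks. Siegelmann and Margenstern \cite{sm99} needed nine high-order ``switch-affine'' neurons, which is the smallest total count that we have found in the literature. Our starting point is the work of Mali et al.\ \cite{mali} on second order, or tensor, RNNs (TRNNs). Their main theorem and its corollary state that
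\begin{enumerate}
\item $m+n+1$ neurons simulate $T$ steps of a TM with $m$ symbols and $n$ states in time $O(T)$, and
\item one network with $11$ neurons simulates every TM in time $O(T^2)$.
\end{enumerate}
The neurons in \cite{mali} also carry a tape-position index, so these figures describe one column of a locally connected array. Our counts are totals.

A related line of research bounds the dimension of the analog state and leaves the rest of the system unbounded. Piecewise affine maps of the plane are universal when enough pieces are allowed \cite{moore,kcg}. Three analog neurons are universal when they are attached to a network of binary neurons \cite{sima}. Iterated ReLU blocks of width three or four are universal when their depth grows with the machine \cite{bcw}. In all of these, the transition table is held by the part that is not counted. A TRNN with two neurons has no such part: it is a pair of clipped quadratic polynomials, with twelve coefficients in all.

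Our contributions are the following.
\begin{itemize}
\item \textbf{Two neurons are Turing complete} (Theorem~\ref{thm:two}). The weights are algebraic and the computation is stable under small changes of the initial state. The slowdown is triply exponential.
\item \textbf{Four neurons suffice for linear time} (Theorem~\ref{thm:four}), with rational weights. This replaces $m+n+1$ by $4$. It also replaces $11$ neurons and time $O(T^2)$ by $4$ neurons and time $O(T)$.
\item \textbf{One neuron does not suffice} (Theorem~\ref{thm:one}). A stable one-neuron TRNN with algebraic weights recognizes only decidable sets.
\end{itemize}

Section~\ref{sec:notation} fixes the model. Sections~\ref{sec:two} and~\ref{sec:four} give the two constructions, and Section~\ref{sec:one} proves the lower bound. The appendix lists what our results do not cover.

\section{Background and Notation}
\label{sec:notation}

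Turing machines are deterministic and have one tape. A halted configuration is its own successor. A \emph{two-counter machine} has a finite control and two nonnegative integer counters, which it can increment, decrement when positive, and test for zero. Minsky \cite[Ch.~14]{minsky} proved that for every recursively enumerable (r.e.) set $L\subseteq\mathbb N$, some two-counter machine halts from $(2^n,0)$ exactly when $n\in L$.

We use the saturated-linear activation $\sigma(x)=\min(1,\max(0,x))$, as in \cite[Section~2]{mali}.

\begin{definition}
A TRNN with $K$ neurons has a state $z^t\in[0,1]^K$ that evolves by
\begin{equation}\label{eq:trnn}
z_i^{t+1}=\sigma\Big(\sum_{j,k=0}^{K}W_{ijk}\,z_j^t z_k^t\Big),\qquad i=1,\dots,K,
\end{equation}
where $z_0^t=1$ supplies the linear terms and the biases. It has an affine \emph{readout} $\ell$. The network is \emph{algebraic} (\emph{rational}) if $W$ and $\ell$ have real algebraic (rational) coefficients.

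An initial state is \emph{accepted} if $\ell(z^t)>0$ for some $t\ge0$, and \emph{rejected} otherwise. It is \emph{stable} if all states in some neighborhood of it in $[0,1]^K$ receive the same verdict.
\end{definition}

The input is placed in the initial state, and the network receives no signal afterwards. An algebraic TRNN can be simulated exactly from an algebraic state, so its weights cannot hide an oracle.

We write $\|x\|$ for the distance from $x$ to $\Z$, and $\Z_P$ for the $P$-adic integers. We use three classical facts about one-dimensional maps.
\begin{itemize}
\item \textbf{Koenigs' theorem} \cite[\S8]{milnor}. Let $a$ be a fixed point of a polynomial $F$ with $\lambda=F'(a)$ and $|\lambda|>1$. There is a unique entire function $\Psi$ with $\Psi(0)=a$, $\Psi'(0)=1$ and $\Psi(\lambda z)=F(\Psi(z))$. It depends analytically on $F$.
\item \textbf{Fatou's theorem} \cite[\S13]{milnor}. A polynomial of degree at least two has finitely many non-repelling cycles.
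\item \textbf{No wandering intervals} \cite[Ch.~IV]{dmvs}. Consider a smooth self-map of a compact interval whose critical points are non-flat. If the iterates of a nondegenerate interval are pairwise disjoint, then they converge to a cycle.
\end{itemize}

\section{Tensor RNNs with Two Neurons are Turing Complete}
\label{sec:two}

One neuron, the \emph{clock}, converges geometrically to a cycle of length three. The other, the \emph{worker}, iterates a chaotic quadratic map and occasionally saturates. Saturation erases the worker's value and sends it toward a repelling orbit, which it misses by an amount proportional to the clock's distance from its cycle. The time needed to escape from that orbit is therefore proportional to the time already elapsed. In effect, the current time is multiplied by a constant. There are three ways to saturate, and so three multipliers. The counters are stored in the prime factorization of the time, and the transition table is read from the digits of one constant during the escape.

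Several ingredients have older roots. Storing counters in prime exponents is due to Minsky \cite{minsky} and Conway \cite{conway}. Geometric growth of escape times is familiar from heteroclinic cycles \cite{gaun}. The nested intervals of Lemma~\ref{lem:steer} are in the spirit of Schmidt's games \cite{schmidt}.

We begin with two lemmas that reduce computation to three nearly equal multipliers. Let
\[
v_0=(-1,1),\qquad v_1=(2,-1),\qquad v_2=(-1,0).
\]
A \emph{three-move machine} has two counters and finitely many states. Each state $s$ has a \emph{pattern}, a subset of $\{1,2\}$ that records which counters are zero. A non-halting state also has a move $i(s)\in\{0,1,2\}$ and four successors, one with each pattern. In state $s$ the machine adds $v_{i(s)}$ to the counters and passes to the successor with the correct pattern.

\begin{lemma}\label{lem:moves}
Every two-counter machine started from $(n,0)$ is simulated, with constant slowdown, by a three-move machine started from $(n+2,2)$. The counters never become negative, and the start state has move $0$.
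\end{lemma}

\begin{proof}
Represent $(n_1,n_2)$ by $(n_1+2,n_2+2)$. The sequences $v_1v_0$, $v_2$, $v_1v_0v_0$ and $v_1v_2v_2$ add $(1,0)$, $(-1,0)$, $(0,1)$ and $(0,-1)$. The sequence $v_2v_2v_1v_1v_0v_0$ has sum zero. After two of its moves the first counter equals $n_1$, and after four the second equals $n_2$, so it performs both zero tests. Begin the run with $v_0v_1v_2$, which also has sum zero.
\end{proof}

For distinct primes $P,Q$ and an integer $J\ge1$, define
\[
S(n_1,n_2)=\big\{Y\in\Z[1/PQ]:\ Y\in P^{Jn_1}(1+P\Z_P),\ \ Y\in Q^{Jn_2}(1+Q\Z_Q)\big\}.
\]
Then $S(v)S(v')\subseteq S(v+v')$. By the Chinese remainder theorem, $S(n_1,n_2)$ is a coset of $P^{Jn_1+1}Q^{Jn_2+1}\Z$.

\begin{lemma}\label{lem:mult}
For every real $x$ there are an integer $M\ge J$ divisible by $PQ$ and numbers $\alpha_i\in S(v_i)$ with $|\alpha_i-M-x|\le PQ\,2^{-J}$ for $i=0,1,2$.
\end{lemma}

\begin{proof}
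The set $S(v_2)$ has spacing $P^{1-J}Q$, so $\alpha_2$ exists for every $M$. The set $S(v_0)+PQ\Z$ has the same spacing. Hence $\alpha_0$ exists for some $M_0\in PQ\Z$, and then for every $M\equiv M_0\pmod{PQ^{J+1}}$. Likewise $S(v_1)+PQ\Z$ has spacing $PQ^{1-J}$, so for some $M_1\in PQ\Z$ the number $\alpha_1$ exists whenever $M\equiv M_1\pmod{P^{2J+1}Q}$. The two moduli have greatest common divisor $PQ$, so the congruences are compatible.
\end{proof}

The next lemma will store the transition table. It shows that one parameter can steer many orbits of a map close to $\theta\mapsto2\theta$, so that each orbit avoids a small hole until a prescribed time and then enters it. For a large integer $p$, put
\[
\delta=2^{-p},\qquad \eps=\delta^5,\qquad \zeta=\delta^{21},\qquad I=[\delta^2,2\delta^2].
\]
Call $\gamma\in\R$ \emph{generic} if every $\rho\in[1/8,8]$ with $\log_8\rho\equiv\pm\gamma\pmod 1$ satisfies
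\begin{equation}\label{eq:generic}
|j2^i\rho-q|>11\delta^2\quad\text{for all integers } 1\le j\le 2^p,\ \ -4p\le i\le14p,\ \ q\ne0.
\end{equation}
For fixed $i$ and $j$, only $O(j2^i)$ values of $q$ matter, and each excludes an interval of length $22\delta^2/(j2^i)$. The non-generic numbers therefore form a closed $1$-periodic set of measure $O(p\delta)$ per period.

\begin{lemma}\label{lem:steer}
Let $p$ be sufficiently large in terms of $N$. For $e=1,\dots,N$, let $r_e\in[1,8]$, let $T_e\ge18p$ be an integer, and let $|a_e-\frac12|\le\eps$. Assume that $\log_8(r_e/r_{e'})$ is generic and $|T_e-T_{e'}|\ge18p$ whenever $e\neq e'$. Let $\theta_{e,0},\dots,\theta_{e,T_e}$ be $C^1$ functions on $I$ with
\[
|\theta_{e,t+1}-2\theta_{e,t}|\le\zeta,\qquad 1-\zeta\le\frac{|\theta_{e,t}'|}{2^tr_e}\le1+\zeta .
\]
Then there is a nondegenerate closed interval $I^*\subseteq I$ on which, for every $e$,
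\begin{equation}\label{eq:steer}
\|\theta_{e,t}-\tfrac12\|>\eps\quad(1\le t<T_e),\qquad \|\theta_{e,T_e}-a_e\|<\delta\eps .
\end{equation}
\end{lemma}

\begin{proof}
By the measure bound, there is $r_0\in[1,8]$ with every $\log_8(r_e/r_0)$ generic. Add a dummy orbit $\theta_{0,t}(C)=2^tr_0C$, with $a_0=0$, on which nothing is required.

Divide time into stages $(n,n+m]$ with $9p\le m\le18p$, starting from $n=0$, so that each $(T_e-4p,T_e+5p]$ is a stage. This is possible because the remaining gaps have length at least $9p$. The \emph{leader} of a stage is $e$ if the stage contains $T_e$, and $0$ if it contains no $T_e$.

Suppose that all requirements concerning times up to $n$ hold on a closed interval $I_n$ of length $\delta^22^{-n}$. We start with $I_0=I$ and construct $I_{n+m}\subseteq I_n$. Let $d$ be the leader and put $T=n+4p$. The image of the middle third of $I_n$ under $\theta_{d,T}$ has length at least $\delta^{-2}/4$. So this third contains points $C_1<\dots<C_{2^p}$ at which $\theta_{d,T}$ takes consecutive values in $a_d+\Z$. The $j$th \emph{candidate} is the closed interval of length $\delta^22^{-n-m}$ centered at $C_j$. On it,
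\begin{equation}\label{eq:var}
|\theta_{e,n+i}-\theta_{e,n+i}(C_j)|\le5\delta^22^{i-m}.
\end{equation}

If $d\ne0$, every candidate meets the requirements on orbit $d$. Indeed $m=9p$, so \eqref{eq:var} gives $\|\theta_{d,T}-a_d\|\le5\delta^7<\delta\eps$. If we had $\|\theta_{d,t}-\frac12\|\le\eps$ with $n<t<T$, then repeated doubling would give $\|\theta_{d,T}\|\le2^{4p}(\eps+\zeta)\le2\delta$, which contradicts the previous bound.

Now fix $e\notin\{0,d\}$ and $1\le i\le m$ with $n+i<T_e$. We claim that the requirement on $\theta_{e,n+i}$ fails on at most one candidate. Suppose that it fails on candidates $j>j'$, and put $\rho=r_e/r_d$. By Cauchy's mean value theorem, $|\theta_{e,n+i}(C_j)-\theta_{e,n+i}(C_{j'})|$ equals $(j-j')2^{i-4p}\rho$ up to an error of at most $8\delta^{-15}\cdot3\zeta\le\eps$. Together with \eqref{eq:var}, this gives an integer $q$ with
\[
\big|(j-j')2^{i-4p}\rho-q\big|\le3\eps+10\delta^22^{i-m}.
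\]
For $q\ne0$ this contradicts \eqref{eq:generic}. For $q=0$ the left side is at least $2^i\delta^4/8$ and the right side is at most $2^i(3\delta^5+10\delta^{11})$, again a contradiction.

At most $18pN<2^p$ candidates are thus excluded. Take any other candidate as $I_{n+m}$. After the last stage we obtain $I^*$.
\end{proof}

We now describe a family of networks. It depends on a large multiple $p$ of $3$ and on a parameter $\mu=(\xi_0,\xi_1,\xi_2,b)$ close to $0$, where the required closeness depends on $p$. Time $3k+j$, with $j\in\{0,1,2\}$, is \emph{phase} $j$ of \emph{round} $k$. Phase indices are read modulo $3$.

\paragraph{The clock.}
The clock obeys $y_{t+1}=y_t^2+c$. At the real root $c_*\approx-1.7549$ of $c^3+2c^2+c+1$, it has the cycle
\[
\bar y_0=c_*,\qquad \bar y_1=c_*^2+c_*\approx1.3247,\qquad \bar y_2=0 .
\]
The cycle continues analytically in $c$, with multiplier $b=8\bar y_0\bar y_1\bar y_2$. At $c_*$ we have $d\bar y_2/dc=2\bar y_1(2c_*+1)+1\ne0$, so we may use $b$ as the parameter in place of $c$. The \emph{offset} $\eta_k=y_{3k}-\bar y_0$ satisfies
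\begin{equation}\label{eq:clock}
\eta_{k+1}=b\eta_k+O(\eta_k^2).
\end{equation}

\paragraph{Three repelling orbits.}
Let $f_j(u)=u^2-2+\xi_j$ and $F=f_2\circ f_1\circ f_0$. An \emph{$f$-orbit} applies $f_j$ to its value at phase $j$. At $\xi=0$, each $f_j$ sends $2\cos\pi\theta$ to $2\cos2\pi\theta$. The numbers $A_j=2\cos(2^{j+1}\pi/7)$ then form a cycle with multiplier $8$.

For $i=0,1,2$, let $O_i$ be the periodic $f$-orbit that has the value $A_{i+j}$ at phase $j$ when $\xi=0$. It continues analytically in $\xi$. Let $\lambda_i$ be its multiplier over one round. If we perturb the step that leaves $A_j$, then the next three points move at the rates $-1/7$, $-2A_{j+1}/7$ and $-4A_{j+1}A_{j+2}/7$. Hence $\partial\log\lambda_i/\partial\xi_j=g_{i+j}$ at $\xi=0$, where
\[
g_j=-\frac17\Big(\frac1{A_{j+1}}+\frac{2A_{j+1}}{A_{j+2}}+\frac{4A_{j+1}A_{j+2}}{A_j}\Big),\qquad (g_0,g_1,g_2)\approx(-0.117,\,-2.393,\,0.510).
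\]
Since $|g_1|>|g_0|+|g_2|$, this matrix is strictly diagonally dominant after a permutation of its rows. Therefore
\begin{equation}\label{eq:diffeo}
\xi\mapsto(\lambda_0,\lambda_1,\lambda_2)\ \text{ is a local diffeomorphism at }\xi=0.
\end{equation}

\paragraph{Floor and ceiling.}
The worker is clipped between a floor near $-2$ and a ceiling near $2$, both of which move with the clock. The \emph{depth} of a value $u$ is $(2-|u|)/\eps^2$. A \emph{reset of type} $0$, $1$ or $2$ is a clipping at the floor in phase $\omega_0=0$, at the floor in phase $\omega_1=2$, or at the ceiling in phase $\omega_2=2$, respectively.

Independently of $p$, choose $\vartheta_i\in(0,2/3)$ of the form $(2^{i+\omega_i+1}/7+2q)/8^h$, with integers $q$ and $h\ge0$, so that $\pi^2\vartheta_i^2$ is within $10^{-4}$ of $1.175$, $1$ and $4$ for $i=0,1,2$. Numbers of this form are dense. At $\xi=0$, put
\[
R_0=-2\cos(\pi\eps\vartheta_0),\qquad R_1=-2\cos(\pi\eps\vartheta_1),\qquad R_2=2\cos(\pi\eps\vartheta_2).
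\]
Since $1/\eps$ is a power of $8$, the $f$-orbit that starts from $R_i$ at phase $\omega_i$ lands exactly on $O_i$. All of its angles $\theta$ have denominators divisible by $7$, so it avoids $0$ and $\pm2$. By the implicit function theorem, $R_i$ continues analytically in $\xi$ so that the landing persists.

Let the floor $u^-(y)$ and the ceiling $u^+(y)$ be the affine functions of equal slope with
\[
u^-(\bar y_0)=R_0,\qquad u^-(\bar y_2)=R_1,\qquad u^+(\bar y_2)=R_2 .
\]
Their common slope is nonzero. For large $p$, small $\mu$ and small offset, their depths are as follows, to within $0.005$.
\begin{center}
\begin{tabular}{l|ccc}
 & phase $0$ & phase $1$ & phase $2$\\\hline
floor & $1.175$ & $0.868$ & $1$\\
ceiling & $3.825$ & $4.132$ & $4$
\end{tabular}
\end{center}

\paragraph{The network.}
Let $\Xi$ be the polynomial of degree at most two with $\Xi(\bar y_j)=\xi_j$. The worker obeys
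\begin{equation}\label{eq:worker}
u_{t+1}=u_t^2-2+\Xi(y_t),\quad\text{clipped to }[u^-(y_{t+1}),u^+(y_{t+1})].
\end{equation}
Let $\Delta=u^+-u^-$, a constant in $(0,4)$. The two neurons are $z_1=(y+2)/4$ and $z_2=(u-u^-(y))/\Delta$. Both $y$ and $u$ are affine in $(z_1,z_2)$, and the update is
\[
z_1^{t+1}=\sigma\Big(\frac{y_t^2+c+2}{4}\Big),\qquad
z_2^{t+1}=\sigma\Big(\frac{u_t^2-2+\Xi(y_t)-u^-(y_t^2+c)}{\Delta}\Big).
\]
This has the form \eqref{eq:trnn}, and the clock never saturates when the offset is small. The readout is
\[
\ell=y-1-100z_2/\eps^2 .
\]

Call a value of the worker \emph{clear} if it lies between the floor and the ceiling, more than $\eps^2/25$ from each. For an $f$-orbit, this refers to offset $0$. The readout is negative at clear values and at resets. It is positive if the worker is clipped at the floor in phase $1$. The table gives two further facts.

\begin{itemize}
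\item[(W1)] \emph{After its starting point, the $f$-orbit of each $R_i$ is clear.} At $\mu=0$, the successors of $R_0$ and $R_1$ are positive, with depths close to $4.7$ in phase $1$ and to $4$ in phase $0$. All other values have depth greater than $15$ when $p$ is large. The orbits take finitely many values, so the claim persists for small $\mu$.

\item[(W2)] \emph{Suppose that the offset is small and that $u^2/\eps^2$ is within $0.005$ of $\kappa$ at time $3k+o$. Then the next value that is not clear is the following event in round $k$.}
\begin{center}
\begin{tabular}{l|cccc}
$(o,\kappa)$ & $(-1,0)$ & $(1,0)$ & $(0,0.93)$ & $(0,0)$\\\hline
event & reset of type $0$ & reset of type $1$ & reset of type $2$ & acceptance
\end{tabular}
\end{center}
If $\kappa=0$, the next value falls strictly below the floor. If $\kappa=0.93$, the next value is negative, with depth in $(0.92,0.94)$ in phase $1$, and so it is clear. The value after that is positive, with depth less than $3.8$, so it lies strictly above the ceiling of phase $2$.
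\end{itemize}

The last lemma describes the escape from $O_i$. Suppose that a reset of type $i$ occurs in a round with offset $\eta$. Let $U_n(\eta)$ be the worker's value at phase $0$, $n$ rounds later, computed without any further clipping.

\begin{lemma}\label{lem:escape}
For $\mu$ near $0$ there are functions $\Phi_i:\R\to\R$, with $\Phi_i$ and $\Phi_i'$ jointly continuous in the argument and in $\mu$, that have the following properties.
\begin{enumerate}
\item[(a)] $\Phi_i(\lambda_iz)=F(\Phi_i(z))$.
\item[(b)] At $\mu=0$ we have $\Phi_i(z)=2\cos\pi(2^{i+1}/7+w_iz)$, with $w_i\ne0$.
\item[(c)] For fixed $\mu$, if $n\to\infty$ and $\eta\lambda_i^n\to z$, then $U_n(\eta)\to\Phi_i(z)$.
\item[(d)] For fixed $\mu$ there is $\hat z>0$ such that all values after the reset, up to $U_n(\eta)$, are clear whenever $|\eta|\lambda_i^n\le\hat z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_i$, and let $\Psi$ be the Koenigs function of $F$ at the phase $0$ point of $O_i$. Near that point, use the coordinate $V$ given by $u=\Psi(V)$. A round with offset $\eta$ acts by $V\mapsto\lambda V+\eta H(V,\eta)$. Here $H$ is analytic in $V$, $\eta$ and $\mu$, and it vanishes when $\xi=0$.

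Count rounds from the reset, and fix $h\ge1$ such that $U_h(0)$ lies on $O_i$. Let $V_n(\eta)$ be the coordinate of $U_n(\eta)$, so that $V_h(0)=0$. As long as the orbit stays in the chart,
\[
\lambda^{-n}V_n=\lambda^{-h}V_h+\sum_{j=h}^{n-1}\lambda^{-j-1}\eta_j\,H(V_j,\eta_j),\qquad |\eta_j|\le|\eta|.
\]
By induction, $V_n=O(|\eta|\lambda^n)$ and the orbit stays in the chart while $|\eta|\lambda^n\le\hat z$, for a sufficiently small $\hat z$. This proves (d) from round $h$ on. For the earlier values, (d) follows from (W1) and continuity.

For each fixed $j$ we have $\eta_j/\eta\to b^j$ and $V_j\to0$ as $\eta\to0$. Dominated convergence shows that, as $n\to\infty$ with $0<|\eta|\lambda^n\le\hat z$,
\[
\frac{V_n}{\eta\lambda^n}\longrightarrow B(\mu):=\lambda^{-h}V_h'(0)+H(0,0)\sum_{j\ge h}\lambda^{-j-1}b^j .
\]
The function $B$ is continuous. Put $\Phi_i(z)=\Psi(B(\mu)z)$. This gives (a), and it gives (c) for $|z|<\hat z$. For any other $z$, apply this case a fixed number of rounds earlier and then use (a), noting that the offsets tend to $0$.

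Finally, $B(0)$ is a nonzero multiple of the product of the slope of $u^\pm$, the derivative of the clock at phase $\omega_i$ with respect to $\eta$, and the factors $2u$ along the orbit of $R_i$. The clock derivative is $1$ or $4\bar y_0\bar y_1$. None of these factors vanishes. The uniqueness of $\Psi$ now gives (b).
\end{proof}

\begin{theorem}\label{thm:two}
For every two-counter machine there are an algebraic TRNN with two neurons, algebraic numbers $z_*$, $C_0>0$ and $\beta\in(0,1)$, and an integer $\Gamma\ge2$, such that the state
\[
z(n)=\big(z_*+C_0\,\beta^{\Gamma^n},\ 0\big)
\]
is accepted if and only if the machine halts from $(n,0)$. Every $z(n)$ is stable. If the machine halts in $T\ge1$ steps, then the network accepts in $2^{O(n+T)}$ steps.
\end{theorem}

\begin{proof}
Take the three-move machine of Lemma~\ref{lem:moves}. A \emph{transition} is a pair $e=(s,s')$ in which $s'$ is a successor of $s$. For such a pair we write $i=i(s)$. The \emph{event of $s'$} is acceptance if $s'$ is halting, and a reset of type $i(s')$ otherwise. Let $(o_e,\kappa_e)$ be the pair that produces this event in (W2). Let $N$ be the number of transitions, and fix a multiple $p$ of $3$ that is large in terms of $N$. This fixes $w_0,w_1,w_2$.

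\emph{Step 1: codes for the states.}
Consider the pairs $(\nu_1,\nu_2)\in(0,1)^2$ for which $\nu_1$, $\nu_2$ and $\nu_1\pm\nu_2$ are generic. They form a nonempty open set, so we can choose a pair of fractions whose denominators are distinct primes $P$ and $Q$. Let $\nu(s)$ be the sum of the $\nu_j$ over the pattern of $s$. Number the states $1,2,\dots$, and put
\[
d(s)=20p\cdot(\text{number of }s)+\nu(s).
\]
Choose $x\in[0,1]$ so that the numbers
\[
\gamma_e=\log_8|w_i|+x\,d(s)-d(s')
\]
have generic pairwise differences. To see that this is possible, first take two transitions out of the same state. Their difference is congruent modulo $1$ to one of $\pm\nu_1$, $\pm\nu_2$, $\pm\nu_1\pm\nu_2$, so it is generic. For transitions out of different states, the difference is affine in $x$, with slope at least $1$ in absolute value. All such pairs together exclude a set of $x$ of measure $O(N^2p\delta)<1$.

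\emph{Step 2: the weights.}
Take $M$ and $\alpha_i$ from Lemma~\ref{lem:mult}. In this step and the next, limits refer to $J\to\infty$. Using \eqref{eq:diffeo}, determine $\mu$ by
\begin{equation}\label{eq:tune}
b=8^{1-\alpha_0},\qquad \lambda_i=8^{(\alpha_0-1)/(\alpha_i-1)},\qquad\text{so that}\quad b=\lambda_i^{1-\alpha_i}\quad(i=0,1,2).
\end{equation}
We have $\lambda_i-8=O(2^{-J}/M)$, and therefore
\begin{equation}\label{eq:small}
\mu\to0\qquad\text{and}\qquad M|\xi|\to0 .
\end{equation}
The numbers $b$ and $\lambda_i$ are algebraic. The numbers $c$, $\bar y_j$, $\xi_j$, $R_i$ and the points of the $O_i$ solve polynomial systems with algebraic coefficients and nonsingular Jacobians, so they are algebraic too. Hence the network is algebraic.

\emph{Step 3: the transition table.}
For $e=(s,s')$, put
\[
E_e=\alpha_id(s)-d(s'),\qquad m_e=\lfloor E_e+\log_8|w_i|\rfloor,\qquad r_e=|w_i|\,8^{E_e-m_e},\qquad T_e=3m_e+o_e .
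\]
Then $r_e\in[1,8)$. Since $Md(s)$ is an integer, $\log_8r_e\equiv\gamma_e+o(1)\pmod1$. Genericity is an open condition, so $\log_8(r_e/r_{e'})$ is generic for $e\ne e'$ and large $J$. Also $T_e=3Md(s)+O(1)$. Two transitions out of the same state have $|E_e-E_{e'}|\ge20p-2$. So for large $J$ the $T_e$ are at least $18p$ and at least $18p$ apart.

For $C\in I$, Lemma~\ref{lem:escape}(a) gives an $f$-orbit $(u_{e,t}(C))_{t\in\Z}$ with
\[
u_{e,3m}(C)=\Phi_i\big(C\lambda_i^{E_e-m_e+m}\big)\qquad(m\in\Z).
\]
The exponents $E_e-m_e$ stay bounded. By Lemma~\ref{lem:escape}(b) and continuity in $\mu$, the values with $t\le0$ lie within $O(\delta^2)$ of $O_i$ for large $J$, with an absolute implied constant. In particular they are clear. For the same reason, $u_{e,0}=2\cos\pi\theta_{e,0}$ for a function $\theta_{e,0}$ on $I$ with
\[
|\theta_{e,0}-2^{i+1}/7|\le17\delta^2,\qquad |\theta_{e,0}'|=r_e(1+o(1)).
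\]

At distance at least $\eps/2$ from $\frac12\Z$, the equation $2\cos\pi D_j(\theta)=f_j(2\cos\pi\theta)$ has a solution $D_j(\theta)=2\theta+O(|\xi|)$, where the error is periodic and is bounded in the $C^1$ norm. Multiply the error by a fixed smooth cutoff. This gives maps $D_j:\R\to\R$ with the same bound, which satisfy the equation at distance at least $\eps$ from $\frac12\Z$. Put $\theta_{e,t+1}=D_t\circ\theta_{e,t}$. By \eqref{eq:small}, $(1+O(|\xi|))^{T_e}\to1$. So the hypotheses of Lemma~\ref{lem:steer} hold for large $J$, with the targets $a_e=\frac12+\eps\sqrt{\kappa_e}/(2\pi)$.

Fix such a $J$. This fixes the network and the interval $I^*$. Let $C\in I^*$. If $\theta_{e,t}$ is at distance at least $\eps$ from $\frac12\Z$, then $\|\theta_{e,t+1}\|\ge2\eps-\zeta\ge\eps$. With \eqref{eq:steer}, induction gives $u_{e,t}=2\cos\pi\theta_{e,t}$ and $\|\theta_{e,t}\|\ge\eps$ for $0\le t\le T_e$. These values have depth greater than $9$. We conclude that
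\begin{equation}\label{eq:table}
u_{e,t}(C)\text{ is clear for all }t\le T_e,\qquad \big|u_{e,T_e}(C)^2/\eps^2-\kappa_e\big|<0.005 .
\end{equation}

\emph{Step 4: one transition.}
We claim that the following holds for all sufficiently large $k$. Let $e=(s,s')$. Suppose that a reset of type $i$ occurs in round $k$, that $\eta_k=Cb^k$ with $C\in I^*$, and that $k'=\alpha_ik+E_e$ is an integer. Then the worker stays clear until the event of $s'$ occurs, and it occurs in round $k'$.

If not, take a sequence of counterexamples with $e$ fixed, $k\to\infty$ and $C\to C_\infty\in I^*$. By \eqref{eq:tune}, for every integer $m$,
\[
\eta_k\,\lambda_i^{(k'-m_e+m)-k}=C\lambda_i^{E_e-m_e+m}.
\]
Fix $m<0$ for which the right side is at most $\hat z$ for all $C\in I$. By Lemma~\ref{lem:escape}(d), the worker is clear up to the start of round $k'-m_e+m$. By Lemma~\ref{lem:escape}(c), its value at that time tends to $u_{e,3m}(C_\infty)$. Only $T_e-3m$ steps remain until time $3k'+o_e$, and the offsets tend to $0$. The conditions \eqref{eq:table} are open, so they eventually hold for the worker itself. Then (W2) produces the event of $s'$ in round $k'$, a contradiction.

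\emph{Step 5: the simulation.}
Represent a non-halting configuration $(s,n_1,n_2)$ by a reset of type $i(s)$ in a round
\begin{equation}\label{eq:code}
k=(\nu_1+\nu_2)Y-d(s),\qquad Y\in S(n_1,n_2).
\end{equation}
Here $Y$ is an integer. Modulo $P$ it is $1$ if $n_1=0$ and $0$ otherwise, and the same holds for $Q$ and $n_2$. Hence $(\nu_1+\nu_2)Y\equiv\nu(s)\pmod1$, and $k$ is an integer.

Let $s'$ be the next state of the machine and $e=(s,s')$. Then $\alpha_iY\in S((n_1,n_2)+v_i)$ and
\[
\alpha_ik+E_e=(\nu_1+\nu_2)\,\alpha_iY-d(s').
\]
This is the integer \eqref{eq:code} for the next configuration. By Step~4, the network performs this step of the machine, provided that $k$ is large and $\eta_k/b^k\in I^*$.

Choose positive integers $\Gamma\in S(1,0)$ and $Y_0\in S(2,2)$, and a rational $C_*$ in the open middle third of $I^*$. On input $n$, take $Y=Y_0\Gamma^n\in S(n+2,2)$, and let $k$ be given by \eqref{eq:code} for the start state $s_0$. The network is autonomous, so we may label its initial time $3k$. Start it with $\eta_k=C_*b^k$ and with the worker at the floor, as after a reset of type $0$. This is the state $z(n)$ with
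\[
z_*=(\bar y_0+2)/4,\qquad C_0=C_*b^{-d(s_0)}/4,\qquad \beta=b^{(\nu_1+\nu_2)Y_0}.
\]
Since $b\in(0,1)$ is now fixed, \eqref{eq:clock} gives $\eta_j/b^j=C_*(1+O(b^k))$ uniformly for $j\ge k$. Choose $Y_0$ so large that Step~4 applies to all rounds $j\ge k$ and that these ratios stay in $I^*$, for every $C_*$ in the middle third.

By induction, the network follows the machine, and its readout is negative unless the machine halts. Each step multiplies $Y$ by at most $\max_i\alpha_i$, which gives the time bound.

Accepted states are stable by continuity. If $z(n)$ is rejected, then a nearby state follows its orbit, with negative readout, up to the next reset. There the floor or ceiling is overshot strictly, so the nearby orbit has the same reset in the same round. Its ratios $\eta_j/b^j$ also stay in $I^*$. The induction applies from that reset on, so the nearby state is rejected too.
\end{proof}

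\begin{corollary}\label{cor:two}
Every r.e.\ set is recognized by an algebraic two-neuron TRNN from the stable initial states $z(2^n)$. There is one such network for which acceptance of a given rational initial state is r.e.-complete.
\end{corollary}

\begin{proof}
The first claim follows from Minsky's theorem. For the second, take an r.e.-complete set. Every $C_*$ in the open middle third of $I^*$ works in Step~5, so from $n$ we can compute a rational state with the same verdict as $z(2^n)$.
\end{proof}

This lowers the counts of $11$ in \cite{mali} and $9$ in \cite{sm99} to $2$, at a large cost in time. We next show that two more neurons remove that cost.

\section{Tensor RNNs with Four Neurons in Linear Time}
\label{sec:four}

Two neurons hold the tape as a point of the plane, as in \cite{moore,kcg,ss95}. A binary gate chooses between two fixed affine maps of that plane. The fourth neuron runs through a periodic orbit that spells out a program for the gate. Let
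\[
R(x,y)=(-y,x),\qquad L(x,y)=(2x-1,\,y/2),\qquad D(x,y)=(2x,\,y/2),
\]
and put $G_0=R$ and $G_1=R\circ L$. Both $G_0$ and $G_1$ have order four.

A \emph{program} is a word over $\{0,1,?\}$, executed from left to right. The letters $0$ and $1$ apply $G_0$ and $G_1$. The letter $?$ applies $G_0$ if $x<0$ and $G_1$ if $x>0$. A map on a compact set is \emph{programmable} if some program computes it and never executes $?$ at $x=0$. By compactness, $|x|$ then has a positive lower bound at all tests.

Consider a TM with states $0,\dots,n-1$ and symbols $0,2,\dots,2m-2$, where $0$ is the blank. Let $B\ge4m$ be a power of two. In state $q$, with tape $(a_j)_{j\in\Z}$ and the head on $a_0$, the \emph{code} of the configuration is
\[
\Big(2q+\sum_{j\ge0}a_jB^{-j-1},\ \ \sum_{j\ge1}a_{-j}B^{-j}\Big).
\]
It lies in the rectangle
\[
\big(2q+B^{-1}[a_0,a_0+\tfrac12]\big)\times B^{-1}[a_{-1},a_{-1}+\tfrac12].
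\]
On each of these finitely many rectangles, a step of the machine is a power of $D$ followed by a translation with dyadic rational coordinates. This map sends the rectangle into the strip $2q'\le x\le2q'+\frac12$, where $q'$ is the new state.

\begin{lemma}\label{lem:program}
The step map on the union of these rectangles is programmable.
\end{lemma}

\begin{proof}
Since $G_0$ and $G_1$ have finite order, programs without tests compute a group, which contains $R$ and $L$. The element $R^2LR^2L^{-1}$ is the translation by $(2,0)$. Conjugating by $L$ and $R$, we obtain all dyadic translations, and hence also $D$.

The program $?000$ computes the map $H^+$ that equals the identity for $x<0$ and $L$ for $x>0$. Its conjugate $H^-=R^2H^+R^2$ equals $(2x+1,y/2)$ for $x<0$ and the identity for $x>0$.

\emph{Moving pieces.} Suppose that a vertical line misses a compact set. After conjugation, we may assume that the two parts lie in $x<-2$ and $x>2$. Apply $H^+$, translate by $(-2,v)$ with $v$ dyadic, and apply $H^-$. The result is $(2x-3,(y+v)/2)$ on the left part and $(2x-3,y/2+v)$ on the right part. Now apply the inverse of the first of these two maps to everything. The left part is back in place, and the right part has been translated by $(0,v)$. Conjugation by $R$ gives the same operation with the axes exchanged.

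Call a finite family of compact pieces \emph{separated} if vertical lines separate any two of them. We can move a separated family to any other separated position by independent dyadic translations: spread the pieces vertically, move them horizontally, and then correct their heights. Our rectangles form a grid, and moving its rows far apart horizontally makes them separated.

\emph{Scaling pieces.} Place one piece in $x>1$ and all the others in $x<0$, and apply $H^+$. Up to a translation, this applies $D$ to that piece alone. Since we can also apply $D^{-1}$ to all pieces, we can give each piece its own power of $D$. So we can make the map on each rectangle correct up to a dyadic translation.

\emph{Merging pieces.} Take two pieces that belong in the same target strip. Translate that strip to $-\frac34\le x\le-\frac14$, and put the first piece in its proper place there. Apply $D^{-1}$ to the second piece and put it at the preimage under $L$ of its proper place, which lies in $\frac18\le x\le\frac38$. Put all other pieces far to the left. Then $H^+$ brings the two pieces into the correct relative position, and we treat their union as one piece. Repeat until there is at most one piece for each strip. The final positions of these pieces are separated, so we can move them there.
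\end{proof}

\begin{theorem}\label{thm:four}
For every Turing machine there are a rational TRNN with four neurons and an integer $\tau$ such that $\tau$ steps of the network perform exactly one step of the machine. The network accepts exactly when the machine does, and it simulates $T$ steps in time $\tau T$.
\end{theorem}

\begin{proof}
Take a program $w$ from Lemma~\ref{lem:program}. For a multiple $h$ of $4$, the block $10^h111$ computes the identity. Insert this block after every $?$. Also prepend a block $10^{h'}111$, with $h'$ a multiple of $4$, and append $0000$. Call the result $c_0\dots c_{\tau-1}$. It computes the same map as $w$. There are a rational bound $B_0$ on all coordinates during its execution and a lower bound $b_0>0$ on $|x|$ at its tests, both independent of $h$ and $h'$.

Let $\varphi(v)=6-v^2$. Put $v_{\tau-1}=0$ and $v_t=\pm\sqrt{6-v_{t+1}}$, with the minus sign exactly when $c_t=0$. Then $v_{t+1}=\varphi(v_t)$ and $\sqrt3<|v_t|<3$ for $t<\tau-1$. The negative branch contracts toward $-3$. So, as $h\to\infty$, the values $v_t$ with $c_t={?}$ tend uniformly to $\sqrt3$.

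Conversely, $\varphi(\sqrt3)=3$ and $\varphi(\pm3)=-3$. So there is $\gamma\in(0,1)$, independent of $h$ and $h'$, such that any $v_t$ within $\gamma$ of $\sqrt3$ is followed by one positive value and then by more than $|w|+4$ negative values. Such a run of zeros occurs only in an inserted block, and therefore $c_t={?}$. It follows that $v_t\ge\sqrt3+\gamma$ if $c_t=1$, while $v_t\le0$ if $c_t=0$.

Choose a rational $\kappa>0$ with $\kappa B_0<\gamma/2$. Then choose $h$ and a rational $v_*$ so that $|v_*-\sqrt3|<\gamma/4$ and $|v_t-v_*|<\kappa b_0/2$ at all tests. Let $x$ be the first coordinate when $c_t$ is executed. The quantity
\[
v_t-v_*+\kappa x
\]
is then bounded away from zero, and it is positive exactly when $G_1$ is to be applied.

As $h'\to\infty$ we have $v_0\to3$, and the other positive $v_t$ do not change. Choose $h'$ so that $v_0$ is strictly the largest value. Replace $v_0$ by a nearby rational $V$, and replace the sequence by the orbit of $V$. The properties just obtained persist, and $\varphi(v_{\tau-1})$ is close to $6$. When $\varphi$ is clipped to $[-4,V]$, this orbit is therefore periodic with period $\tau$.

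With a large rational $\Lambda$, the network is
\begin{align*}
v'&=\varphi(v)\ \text{clipped to }[-4,V],\\
(x',y')&=(1-g)\,G_0(x,y)+g\,G_1(x,y),\\
g'&=\sigma\big(\Lambda(\varphi(v)-v_*+\kappa x')\big).
\end{align*}
In the last line, $x'$ abbreviates the quadratic polynomial in the line above. Rescaling $[-4,V]$ and $[-B_0,B_0]$ to $[0,1]$ puts this in the form \eqref{eq:trnn}.

Start with $v=V$, $g=1$ and $(x,y)$ equal to a code. At every step the gate is exactly $0$ or $1$, and it selects the map that the program requires. After $\tau$ steps we again have $v=V$ and $g=1$, and $(x,y)$ is the next code.

Finally, number the states so that the accepting ones are those with $q\ge q_*$. For large $\Lambda$, the readout $\ell=x-2q_*+1-\Lambda(V-v)$ is positive exactly when $v=V$ and the coded state is accepting.
\end{proof}

\begin{corollary}
One fixed rational TRNN with four neurons simulates $T$ steps of any Turing machine in time $O(T)$, where the constant depends on the simulated machine.
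\end{corollary}

\begin{proof}
Use a universal machine that stores the simulated symbols in blocks of equal length, and carries the simulated state and transition table along with its head on a second track. It spends a bounded number of steps on each simulated step. Apply Theorem~\ref{thm:four} to this machine.
\end{proof}

\section{Tensor RNNs with One Neuron}
\label{sec:one}

Limits on computation in dimension one were studied by Koiran, Cosnard and Garzon \cite{kcg}. Cotler and Rezchikov \cite{cr} give dynamical obstructions to robust universality, and Rojas and Yampolsky \cite{ry} study the computational capacity of the logistic family. We need a lower bound that matches the hypotheses of Corollary~\ref{cor:two}, with no restriction on the slowdown.

\begin{theorem}\label{thm:one}
Consider an algebraic TRNN with one neuron. Let $z(n)$ be a computable sequence of algebraic initial states, all of them stable. Then $\{n: z(n)\text{ is accepted}\}$ is decidable.
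\end{theorem}

\begin{proof}
The update is $f=\sigma\circ q$, with $\deg q\le2$. The set $Z$ of rejected states is closed, and $f$ maps each connected component of $Z$ into a component. Call a component $Y$ \emph{periodic} if $f^m(Y)\subseteq Y$ for some $m\ge1$. We prove three claims. If $\deg q\le1$, then $f$ is monotone and $Z$ has at most one component, so Claims~1 and~3 are immediate. In their proofs we assume $\deg q=2$.

\emph{Claim 1: there are finitely many nondegenerate periodic components.}
At most three cycles of components meet $0$, $1$ or the critical point of $q$. If $Y$ is a nondegenerate member of any other cycle, then $f^{2m}=q^{2m}$ is an increasing map of $Y$ into itself. Such a map has a fixed point with derivative in $[0,1]$. Fatou's theorem leaves finitely many possibilities.

\emph{Claim 2: their endpoints are algebraic.}
Suppose that $a$ is a transcendental endpoint of such a component $Y$. Every $f^t$ is piecewise polynomial, with algebraic coefficients and breakpoints. So any equation $\ell(f^t(a))=0$ or $f^t(a)=f^{t'}(a)$ holds throughout a neighborhood of $a$. In particular, for each $t$, the points sufficiently near $a$ are not accepted by time $t$.

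As an endpoint of a component, $a$ is a limit of accepted points. By the last observation, so is every $f^t(a)$. Hence all the points $f^{jm}(a)$ are endpoints of $Y$, and $f^t(a)=f^{t'}(a)$ for some $t<t'$. The points near $a$ satisfy the same equation and are not accepted by time $t'$. They are therefore rejected, a contradiction.

\emph{Claim 3: the orbit $(x_t)$ of a stable rejected state reaches $0$, $1$ or a nondegenerate periodic component.}
Suppose that the orbit avoids $0$ and $1$. Then $f^t=q^t$ near $x_0$, so the component $Y_t$ containing $x_t$ is nondegenerate. If two of the $Y_t$ coincide, we are done.

Otherwise they eventually avoid $0$ and $1$, so some $Y_t$ has pairwise disjoint iterates under $q$. Extend $q|_{[0,1]}$ to a smooth self-map of a larger interval with non-flat critical points. Since there are no wandering intervals, $x_t-p_t\to0$ for a periodic orbit $(p_t)$ of $q$. Let $H_t$ be the closed interval with endpoints $x_t$ and $p_t$. For large $t$ its interior contains no critical point, so $q(H_t)=H_{t+1}$. Both of its endpoints lie in the interval $\{z\in[0,1]:\ell(z)\le0\}$. Hence $H_t\subseteq Z$ and $p_t\in Y_t$ for large $t$. So two of the $Y_t$ coincide after all.

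By Claims~1 and~2, the nondegenerate periodic components together with $Z\cap\{0,1\}$ form a fixed finite union of intervals with algebraic endpoints. Compute the orbit of $z(n)$ exactly. Answer yes when the readout becomes positive, and no when the orbit enters this union. By Claim~3, the procedure terminates.
\end{proof}

\begin{corollary}
Two is the least number of neurons with which algebraic TRNNs recognize all r.e.\ sets from computable sequences of stable algebraic initial states.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

A second order RNN needs only two neurons to be Turing complete, and for stable computation with algebraic weights this number cannot be lowered. Four neurons with rational weights suffice for a linear-time simulation of any Turing machine. In both constructions, the transition table is held in the orbits of a quadratic neuron, so it takes no neurons of its own.

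\begin{thebibliography}{99}

\bibitem{bcw} O.~Bournez, J.~Cohen and A.~Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

\bibitem{chung} S.~Chung and H.~Siegelmann. Turing completeness of bounded-precision recurrent neural networks. \emph{Advances in Neural Information Processing Systems} 34, 2021.

\bibitem{conway} J.~H. Conway. Unpredictable iterations. \emph{Proceedings of the 1972 Number Theory Conference}, Boulder, 49--52.

\bibitem{cr} J.~Cotler and S.~Rezchikov. Computational dynamical systems. arXiv:2409.12179, 2024.

\bibitem{dmvs} W.~de Melo and S.~van Strien. \emph{One-Dimensional Dynamics}. Springer, 1993.

\bibitem{gaun} A.~Gaunersdorfer. Time averages for heteroclinic attractors. \emph{SIAM Journal on Applied Mathematics} 52, 1992.

\bibitem{kcg} P.~Koiran, M.~Cosnard and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoretical Computer Science} 132, 1994.

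\bibitem{mali} A.~Mali, A.~Ororbia, D.~Kifer and L.~Giles. On the computational complexity and formal hierarchy of second order recurrent neural networks. arXiv:2309.14691, 2023.

\bibitem{milnor} J.~Milnor. \emph{Dynamics in One Complex Variable}, third edition. Princeton University Press, 2006.

\bibitem{minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{moore} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} 64, 1990.

\bibitem{ry} C.~Rojas and M.~Yampolsky. The computational capacity of the Logistic family. arXiv:2611.03028, 2026.

\bibitem{schmidt} W.~M. Schmidt. On badly approximable numbers and certain games. \emph{Transactions of the American Mathematical Society} 123, 1966.

\bibitem{sm99} H.~T. Siegelmann and M.~Margenstern. Nine switch-affine neurons suffice for Turing universality. \emph{Neural Networks} 12, 1999.

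\bibitem{ss95} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences} 50, 1995.

\bibitem{sima} J.~\v{S}\'{\i}ma. Three analog neurons are Turing universal. \emph{Theory and Practice of Natural Computing}, 2018.

\end{thebibliography}

\appendix
\section{Limitations}

Both constructions use unbounded precision and exact saturation. We make no claim about the logistic sigmoid.

The two-neuron network has irrational algebraic weights, and its proof needs them exactly. Stability concerns only the initial state, and the size of the neighborhood depends on the input. Through Minsky's simulation, its running time is triply exponential in the running time and input length of the Turing machine. We do not know whether two neurons suffice with rational weights or with polynomial slowdown, or whether linear time is possible with fewer than four neurons.

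Theorem~\ref{thm:one} assumes stable initial states. It does not decide acceptance for an arbitrary rational state of a single neuron.

\end{document}
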